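# On Inversion-Free Methods for Well-Posed Operator Equations: A Characterization of Superreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic methods for well-posed operator equations that use only values of the operator and products with its derivative and the adjoint derivative. Such methods converge at a rate uniform over all subspaces of a real Banach space $X$, for given bounds on the equation, if and only if $X$ is superreflexive. Every other space has subspaces of dimension at most $d$ in which halving the residual of a well-conditioned linear equation can require $c\log d/\log\log d$ exact products. For $X=L^1$ this is sharp up to the factor $\log\log d$. On suitable well-posed linear equations, every such method converges arbitrarily slowly in $C[0,1]$ and $L^1(0,1)$, and fails to converge to the solution in $L^\infty(0,1)$.

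**AMS Subject Classification:** 65J15, 65J10, 46B07, 65Y20

**Key Words:** Newton method, inversion-free method, superreflexive space, lower complexity bound

## 1. Introduction

Let $E$ be a real Banach space, and let $\hat x$ solve

$$F(x)=0,\qquad F:E\to E. \tag{1.1}$$

We call (1.1) well-posed if $F'(x)$ and $[F'(x)]^{-1}$ are bounded near $\hat x$. When $F'$ is Lipschitz, the local convergence estimates for Newton's method involve only these bounds and the Lipschitz constant. They are the same in every Banach space, but each step requires solving a linear equation. Broyden's method [3] and Krylov methods replace this solve by cheaper operations.

Airapetyan and Smirnova [1] asked why the inverse operators should be computed at all, since Newton's method uses only their values on the residuals. In Hilbert spaces they proved exponential convergence, under conditions on the initial data and on $\rho$, of the system

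$$\dot x=-\xi,\qquad \dot\xi=-\xi-\rho F'(x)^*\{F'(x)\xi-F(x)\}. \tag{1.2}$$

It contains only values of $F$ and products with $F'$ and $F'^*$. Landweber iterations use the same information in uniformly convex and uniformly smooth spaces [5, 15]. Many equations, however, are well-posed in $C[0,1]$, $L^1$, $L^\infty$ or Hölder spaces, where that theory does not apply.

This paper determines how far the approach of [1] extends. An *inversion-free method* is any deterministic rule which, at step $t$, requests one of

$$F(x),\qquad F'(x)u,\qquad F'(x)^*g\qquad (x,u\in E,\ g\in E^*), \tag{1.3}$$

receives it exactly, and names an approximation $x_t\in E$. Requests and approximations may be arbitrary functions of the earlier answers. Storage and arithmetic are unrestricted.

If $F(x)=Ax-b$ and $b$ is known, each request amounts to a product $Au$ or $A^*g$. Put

$$\mathcal A(E,K)=\{A\in L(E):\ \|A\|\le K,\ \|A^{-1}\|\le K\}.$$

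Let $\operatorname{comp}(E,K)$ be the least $T$, possibly infinite, for which some method achieves $\|Ax_T-b\|\le\|b\|/2$ for all $A\in\mathcal A(E,K)$ and $b\in E$. Restarting from the residual reduces it by the factor $2^{-j}$ in $j(\operatorname{comp}(E,K)+1)$ steps. Let $\operatorname{comp}_X(d,K)$ be the supremum of $\operatorname{comp}(E,K)$ over subspaces $E\subset X$ of dimension at most $d$.

A space $Y$ is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to one. The space $X$ is *superreflexive* if every such $Y$ is reflexive. Equivalently, $X$ has an equivalent uniformly smooth norm [7, 14]. Our main result, Theorem 4.2, is the dichotomy

$$\begin{aligned}&\sup_d\operatorname{comp}_X(d,K)<\infty\ \text{ for every }K, &&\text{if }X\text{ is superreflexive},\\ &\operatorname{comp}_X(d,36)\ge c\,\frac{\log d}{\log\log d}\ \text{ for }d\ge3, &&\text{otherwise},\end{aligned} \tag{1.4}$$

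with an absolute constant $c>0$. The first line is essentially known from the theory of Landweber iterations. The contribution here is the second line, together with the related results for classical spaces in Section 3. The hard equations are linear, so Newton's method solves them in one step.

Earlier lower bounds for linear equations concern Euclidean norms. There the optimal cost with adjoint products is of order $\kappa\log(1/\varepsilon)$ in large dimensions, where $\kappa$ is the condition number [6, 12, 16]. Without the adjoint, a cyclic shift defeats GMRES [11], and no dimension-free bound exists [6]. The geometry of the space is known to govern the complexity of convex minimization [8, 12] and of online learning [17], but the hard instances in those works are not invertible linear equations.

We use the resisting oracle technique of [12] and the bases of Brunel and Sucheston [4], which were applied to metric embeddings in [13]. The new ingredient is a way to place a cyclic shift in any non-superreflexive space so that adjoint products do not help to invert it.

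Randomized methods are not treated. For a general non-superreflexive $X$, the hard equations are posed in subspaces of $X$. They are obtained in $X$ itself for Banach lattices and the other spaces of Section 3.

## 2. Equations in Non-Superreflexive Spaces

We first show that approximate agreement with a sequence of requests can be made exact. Throughout, $U_t\subset E$ and $V_t\subset E^*$ are the spans of the vectors $u$ and functionals $g$ in the first $t$ requests.

**Lemma 2.1.** *Let $T\le\infty$ requests be posed successively. Suppose that after request $t$ is posed, and before it is answered, a nonempty set $\mathcal P_t\subset\mathcal P_{t-1}\subset L(E)$ is selected such that*

$$\|(B-B')u\|\le\eta_t\|u\|,\qquad \|(B-B')^*g\|\le\eta_t\|g\| \tag{2.1}$$

*for $B,B'\in\mathcal P_t$, $u\in U_t$, $g\in V_t$. Let $5\sum_t t^2\eta_t\le\delta$.*

*Then the requests can be answered so that answer $t$ is produced by an operator within distance $\delta$ of $\mathcal P_t$, and for every $B\in\bigcap_t\mathcal P_t$ some operator $A$ with $\|A-B\|\le\delta$ produces all the answers exactly.*

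*Proof.* By Auerbach's lemma there is a projection $P_t$ onto $U_t$ with $\|P_t\|\le t$. Take an Auerbach basis of the quotient of $E$ by the common kernel of $V_t$, with biorthogonal functionals $g_i\in V_t$. Lift it to vectors $y_i$ of norm at most 2, and put $Q_t=\sum_i g_i(\cdot)y_i$. Then $\|Q_t\|\le2t$, and $Q_t^*$ is a projection onto $V_t$.

Choose $B_t\in\mathcal P_t$ and answer request $t$ with $A_t$, where

$$A_1=B_1,\qquad A_{t+1}=A_t+(I-Q_t)(B_{t+1}-B_t)(I-P_t). \tag{2.2}$$

Since $A_{t+1}=A_t$ on $U_t$ and $A_{t+1}^*=A_t^*$ on $V_t$, earlier answers are preserved. For $D=B_{t+1}-B_t$, condition (2.1) gives

$$\|D-(I-Q_t)D(I-P_t)\|=\|DP_t+Q_tD(I-P_t)\|\le t\eta_t+2t(1+t)\eta_t\le5t^2\eta_t.$$

Thus the increments of $A_t-B_t$ have total norm at most $\delta$.

If $T<\infty$, take $B_{T+1}=B$ and $A=A_{T+1}$. If $T=\infty$, take $A=B+\lim_t(A_t-B_t)$. In this case, for $u\in U_s$,

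$$Au=\lim_t\big(A_tu+(B-B_t)u\big)=A_su,$$

and likewise $A^*g=A_s^*g$ for $g\in V_s$. □

**Lemma 2.2.** *Let $W\subset W'$ be normed spaces with $\dim W'/W\le1$. Let $(\lambda_i)_{i\in S}$ be a finite family in the unit ball of $W'^*$, and suppose that $\|\lambda_i|_W-\mu\|\le\sigma\le1$ for some $\mu\in W^*$ and all $i$. Then for every integer $q\ge1$ there are $S'\subset S$ and $\mu'\in W'^*$ such that*

$$|S'|\ge|S|/q,\qquad \|\lambda_i-\mu'\|\le\sigma+2/q\quad(i\in S').$$

*Proof.* By the Hahn–Banach theorem, extend $\lambda_i|_W-\mu$ to $\nu_i\in W'^*$ with $\|\nu_i\|\le\sigma$. The functionals $\lambda_i-\nu_i$ extend $\mu$ and have norm at most 2, so they lie on a segment of length at most 4. Divide it into $q$ equal parts and let $\mu'$ be the midpoint of the most populated one. □

We now define the spaces. For $f\in\mathbb R^m$ put $f_0=f_{m+1}=0$. A *variation norm* is a family of norms $|\cdot|_v$, one on each $\mathbb R^m$, such that $|(1)|_v=1$ and

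$$|f\circ\varphi|_v\le|f|_v\quad\text{for every nondecreasing }\varphi:\{1,\dots,m'\}\to\{0,\dots,m+1\}. \tag{2.3}$$

Thus deleting entries, repeating entries and adding zeros at the ends do not increase the norm. Two examples are

$$|f|_v=\max_i|f_i|,\qquad |f|_v=\tfrac12\sum_{i=1}^{m+1}|f_i-f_{i-1}|. \tag{2.4}$$

Fix a variation norm and an integer $N$. Let $Z_m$ be the space of arrays $z$ with rows $z^1,\dots,z^N\in\mathbb R^m$. Denote by $\bar z$ the array with each row reversed, and put

$$w(z)=(z^1,0,z^2,0,\dots,0,z^N),\qquad \|z\|=\max\{|w(z)|_v,\ |w(\bar z)|_v\}. \tag{2.5}$$

The map $z\mapsto\bar z$ is an isometry. By (2.3), the following operations have norm at most one:

- composing each row with its own nondecreasing map as in (2.3), which includes replacing some rows by zero;
- shifting the rows up or down by one place, dropping one row and inserting a zero row.

Also

$$\max_{k,j}|z^k_j|\le\|z\|\le\sum_{k,j}|z^k_j|. \tag{2.6}$$

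Let $h^k_i\in Z_n$ have the indicator of $\{i,\dots,n\}$ as its $k$-th row and zeros elsewhere. Then $\|h^k_i\|=1$ for $i\le n$, and $h^k_{n+1}=0$.

**Lemma 2.3.** *Let $T\ge1$, $N=T+2$, $q=10^6N^6$, $n=q^{3N}$ and $b=h^1_1$. Any $T$ successive requests in $Z_n$ can be answered, each by an operator of norm at most 12, so that the following holds. For all $x_1,\dots,x_T\in Z_n$ there is $A\in\mathcal A(Z_n,12)$ which produces all the answers and satisfies*

$$\|x_t-A^{-1}b\|\ge1/3,\qquad t=1,\dots,T. \tag{2.7}$$

*Proof. Step 1: the cyclic shift.* Describe $z\in Z_{2N}$ by the arrays $s,a\in Z_N$ with

$$s^k_j=z^k_j,\qquad a^k_j=z^k_{2N+1-j}-z^k_j,\qquad 1\le j\le N.$$

Then $\|s\|\le\|z\|$ and $\|a\|\le2\|z\|$. Padding each row with $N$ zeros, one has $z=(s,0)+\overline{(s+a,0)}$, so $\|z\|\le2\|s\|+\|a\|$.

Define $\Omega\in L(Z_{2N})$ by $(s,a)\mapsto(s',a')$, where

$$s'=(a^1,s^1,\dots,s^{N-1}),\qquad a'=(a^2,\dots,a^N,s^N). \tag{2.8}$$

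Both arrays have norm at most $\|s\|+\|a\|\le3\|z\|$. The inverse is given by $s=(s'^2,\dots,s'^N,a'^N)$ and $a=(s'^1,a'^1,\dots,a'^{N-1})$, and satisfies the same estimate. Hence

$$\|\Omega\|\le9,\qquad\|\Omega^{-1}\|\le9.$$

For $0\le t\le T$ let $D_t=\{t+2,\dots,2N-t-1\}$. This set is invariant under $j\mapsto2N+1-j$. For $1\le t\le T$, the operator $\Omega$ has two properties.

(a) If each row $k\le N-t+1$ of $z$ is constant on $D_{t-1}$, then so is each row $k\le N-t$ of $\Omega z$.

(b) If $z$ is supported in rows $k\le N-t$ and columns $D_t$, then $\Omega z$ is supported in rows $k\le N-t+1$ and columns $D_t$.

For (a), constancy of row $k$ means that $s^k_j$ is constant and $a^k_j=0$ for $j\ge t+1$. If $k\le N-t$, then $s'^k$ is $a^1$ or $s^{k-1}$, and $a'^k=a^{k+1}$, so these conditions persist. Property (b) holds because (2.8) preserves $j$ and changes $k$ by at most one.

*Step 2: the operators.* A *grid* $p$ consists of integers

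$$1=p^k_1<p^k_2<\dots<p^k_{2N}=n,\qquad k=1,\dots,N.$$

Put $p^k_{2N+1}=n+1$. Define $R_p:Z_n\to Z_{2N}$ and $\Pi_p:Z_{2N}\to Z_n$ by

$$(R_pu)^k_j=u^k_{p^k_j},\qquad \Pi_pz=\sum_{k,j}z^k_j\big(h^k_{p^k_j}-h^k_{p^k_{j+1}}\big). \tag{2.9}$$

These are sampling and piecewise constant interpolation. Both have norm at most one, and $R_p\Pi_p=I$. Therefore the operators

$$B_p=I+\Pi_p(\Omega-I)R_p,\qquad B_p^{-1}=I+\Pi_p(\Omega^{-1}-I)R_p$$

are mutually inverse and have norm at most 11.

The only nonzero component of $R_pb$ is $s^1=(1,\dots,1)$, and $\Omega^{-1}$ moves it to $a^1$. Since $\Pi_pR_pb=b$, we get

$$B_p^{-1}b=h^1_{p^1_{N+1}}. \tag{2.10}$$

Thus solving $B_px=b$ requires locating a middle node of the first row.

*Step 3: the sets $\mathcal P_t$.* Each request will cost us one whole row of the grid and two nodes in every remaining row. After $t$ requests, call the nodes $p^k_j$ with $k\le N-t$ and $j\in D_t$ *free*. In row $k$ they may form any increasing selection from a set $S^k_t$. All other nodes have prescribed values. Let $\mathcal P_t$ consist of the corresponding operators $B_p$. Initially $S^k_0=\{2,\dots,n-1\}$.

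When request $t$ is posed, consider each row $k\le N-t+1$. Apply Lemma 2.2 first to the functionals $u\mapsto u^k_i$ on $U_t$, $i\in S^k_{t-1}$. Then apply it to the functionals $g\mapsto g(h^k_i)$ on $V_t$, for the surviving indices $i$. By induction on $t$, this gives $\tilde S^k\subset S^k_{t-1}$ with $|\tilde S^k|\ge|S^k_{t-1}|/q^2$, and $\mu^k\in U_t^*$, $\nu^k\in V_t^*$, such that

$$|u^k_i-\mu^k(u)|\le\frac{2t}q\|u\|,\qquad |g(h^k_i)-\nu^k(g)|\le\frac{2t}q\|g\| \tag{2.11}$$

for $i\in\tilde S^k$, $u\in U_t$, $g\in V_t$.

Prescribe $p^k_{t+1}=\min\tilde S^k$ and $p^k_{2N-t}=\max\tilde S^k$, and remove these two points from $\tilde S^k$ to obtain $S^k_t$. In row $N-t+1$, also prescribe all remaining nodes, within that row's set $S^k_t$. There is room for these choices, since by induction

$$|S^k_t|\ge q^{3(N-t)}-2\ge2N.$$

Clearly $\mathcal P_t\subset\mathcal P_{t-1}$.

*Step 4: verification of (2.1).* Put $\sigma=2N/q$ and let $B_p,B_{p'}\in\mathcal P_t$. In both grids, the nodes with

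$$k\le N-t+1,\qquad j\in D_{t-1} \tag{2.12}$$

lie in $\tilde S^k$, and all other nodes coincide.

Let $u\in U_t$, $\|u\|\le1$. Form $z$ from $R_pu$ by replacing the entries (2.12) with $\mu^k(u)$. The array $z$ does not depend on $p$. By (2.6) and (2.11), $\|R_pu-z\|\le2N^2\sigma$, and the same holds for $p'$.

By (a), each row $k\le N-t$ of $(\Omega-I)z$ is constant on $D_{t-1}$. Its interpolant therefore has no jump at a free node, and $\Pi_p(\Omega-I)z=\Pi_{p'}(\Omega-I)z$. Since $\|\Omega-I\|\le10$,

$$\|(B_p-B_{p'})u\|\le40N^2\sigma.$$

Now let $g\in V_t$, $\|g\|\le1$. By (2.9), the coefficients of the functional $\Pi_p^*g$ are $g(h^k_{p^k_j})-g(h^k_{p^k_{j+1}})$. Form $\gamma\in Z_{2N}^*$ by replacing every value $g(h^k_{p^k_j})$ whose indices satisfy (2.12) with $\nu^k(g)$. Then $\gamma$ does not depend on $p$, and $\|\Pi_p^*g-\gamma\|\le4N^2\sigma$. The same bound holds for $p'$.

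The coefficients of $\gamma$ vanish for $k\le N-t+1$, $j\in D_t$. Every array in the range of $R_p-R_{p'}$ is supported in rows $k\le N-t$ and columns $D_t$. Hence (b) gives $\gamma\circ(\Omega-I)(R_p-R_{p'})=0$, and

$$\|(B_p-B_{p'})^*g\|\le80N^2\sigma.$$

Thus (2.1) holds with $\eta_t=160N^3/q$, and $5\sum_{t\le T}t^2\eta_t\le800N^6/q<10^{-3}$.

*Step 5: conclusion.* Answer the requests as in Lemma 2.1. At the end $D_T=\{N,N+1\}$, so $p^1_{N+1}$ can still take at least $2N-1>T$ values. The corresponding solutions (2.10) have mutual distances at least one. Each $x_t$ is at distance less than $1/2$ from at most one of them. Hence some $B\in\mathcal P_T$ satisfies $\|x_t-B^{-1}b\|\ge1/2$ for all $t$.

Lemma 2.1 supplies $A$ with $\|A-B\|\le10^{-3}$ that produces all the answers. Then $A\in\mathcal A(Z_n,12)$ and $\|A^{-1}-B^{-1}\|\le12\cdot11\cdot10^{-3}<1/6$. This proves (2.7). □

Lower bounds pass to isomorphic spaces by conjugation. They also pass from a complemented subspace $E$ to the ambient space. Indeed, let $P$ be a projection onto $E$ and $b\in E$. For $A\in\mathcal A(E,K)$ put

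$$\tilde A=AP+I-P,\qquad\text{so that}\qquad \|\tilde A^{\pm1}\|\le(K+1)\|P\|+1. \tag{2.13}$$

A product with $\tilde A$ or $\tilde A^*$ is computed from one product with $A$ or $A^*$. The solution $\hat x$ is unchanged, and $\|Px_t-\hat x\|\le\|P\|\,\|x_t-\hat x\|$.

**Theorem 2.4.** *Let $X$ be a real Banach space which is not superreflexive. Then:*

*1. For every $T\ge1$ there is a subspace $E_T\subset X$ of dimension at most $(T+2)^{CT}$, with $C$ absolute, and a nonzero $b\in E_T$ with the following property. For every inversion-free method in $E_T$ there is $A\in\mathcal A(E_T,36)$ such that*

$$\|x_t-A^{-1}b\|\ge\|b\|/9,\qquad t=1,\dots,T. \tag{2.14}$$

*2. $\operatorname{comp}_X(d,36)\ge c\log d/\log\log d$ for $d\ge3$, with $c>0$ absolute.*

*3. There is a closed subspace $E\subset X$ with $\operatorname{comp}(E,150)=\infty$.*

*Proof.* We use the following theorem of Brunel and Sucheston [4]; see also [13]. For every nonreflexive space there is a space $Y$, finitely representable in it, with a basis $(e_i)$ having two properties. The norm $\|\sum\alpha_ie_i\|$ is unchanged when zero coefficients are inserted or removed. It does not increase when two adjacent coefficients are replaced by their sum.

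Finite representability is transitive, so such a $Y$ is finitely representable in $X$. Define

$$|f|_v=\Big\|\sum_{i=1}^{m+1}(f_i-f_{i-1})e_i\Big\|\Big/\|e_1-e_2\|.$$

The increments of $f\circ\varphi$ are sums of the increments of $f$ over consecutive, possibly empty, blocks. Hence (2.3) holds, and $|\cdot|_v$ is a variation norm.

By (2.3), the concatenation of $w(z)$ and $w(\bar z)$ has norm between $\|z\|$ and $2\|z\|$. Thus $Z_n$ embeds in $Y$ with distortion at most 2, and there is a linear map $J:Z_n\to X$ with $\|z\|\le\|Jz\|\le3\|z\|$. Put $E_T=JZ_n$. Conjugating the operators of Lemma 2.3 by $J$ proves statement 1.

By (2.14), the residuals are at least $\|b\|/324>2^{-9}\|b\|$. Therefore $9(\operatorname{comp}(E_T,36)+1)>T$. This gives statement 2 for large $d$. The remaining $d$ are covered by decreasing $c$, since at least one request is always needed.

Closed subspaces of finite codimension in $X$ are not superreflexive. We may therefore choose the $E_T$ successively by Mazur's construction. Take increasing finite sets $\Phi_T$ of norm-one functionals with $\max_{\phi\in\Phi_T}|\phi(x)|\ge\|x\|/2$ on $E_1+\dots+E_T$, and choose $E_{T+1}$ in the common kernel of $\Phi_T$.

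In the closed span $E$ of these spaces, the partial sum projections have norm at most 2. So each $E_T$ is the range of a projection of norm at most 4. By (2.13) and (2.14), no fixed number of requests guarantees an error below $\|b\|/36$ on $\mathcal A(E,150)$. This proves statement 3. □

## 3. Equations in Classical Function Spaces

In the classical spaces there is no need to pass to a subspace. Moreover, a single equation can defeat a given method at every step.

**Theorem 3.1.** *Let $X$ be a real Banach space.*

*1. If $X$ is a Banach lattice and is not superreflexive, then $\operatorname{comp}(X,K)=\infty$ for some $K$.*

*2. Assume that $X$ has a complemented subspace isomorphic to $c_0$ or $\ell_1$, as do $C[0,1]$ and $L^1(0,1)$. Then there is $K$ such that, for every positive sequence $\varepsilon_t\to0$ and every inversion-free method, some $A\in\mathcal A(X,K)$ and $b\in X$ satisfy*

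$$\|x_t-A^{-1}b\|\ge\varepsilon_t\quad\text{for all }t\ge1. \tag{3.1}$$

*3. Assume that $X$ has a subspace isomorphic to $\ell_\infty$, as do $L^\infty(0,1)$ and the Hölder spaces on $[0,1]$. Then there is $K$ such that, for every inversion-free method, some $A\in\mathcal A(X,K)$ and $b\in X$ satisfy*

$$\inf_t\|x_t-A^{-1}b\|>0. \tag{3.2}$$

*For $X=\ell_\infty$, every $K>1$ has this property.*

*Proof.* For the first norm in (2.4), $Z_n=\ell_\infty^{Nn}$. For the second, taking the first $n$ increments of each row as coordinates shows that $Z_n$ is 2-isomorphic to $\ell_1^{Nn}$.

A Banach lattice which is not superreflexive contains uniformly isomorphic and uniformly complemented copies of all $\ell_1^m$, or of all $\ell_\infty^m$ ([9]; see also [10, Section 1.f]). Statement 1 follows from Lemma 2.3 and (2.13).

For statement 2 we may assume that $\varepsilon_t$ is strictly decreasing. Let $Z^{(T)}$ and $b^{(T)}$ be the space and vector of Lemma 2.3. For the first norm in (2.4), the $c_0$-sum of the $Z^{(T)}$ is $c_0$. For the second, their $\ell_1$-sum is isomorphic to $\ell_1$. By (2.13) and rescaling of $\varepsilon_t$, it suffices to treat these two sums.

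Take $b=(\beta_Tb^{(T)})_{T\ge1}$, with $\beta_T=3\varepsilon_T$ in the first case and $\beta_T=3(\varepsilon_T-\varepsilon_{T+1})$ in the second. Answer every request componentwise. In component $T$, use Lemma 2.3 for the first $T$ requests. Then apply its conclusion to the $T$-th components of $x_1/\beta_T,\dots,x_T/\beta_T$, and use the resulting operator $A^{(T)}$ from then on.

All operators used have norm at most 12, so each answer belongs to the sum space or its dual. The operator $A=\bigoplus_TA^{(T)}$ produces all the answers, and $\|A^{\pm1}\|\le12$. For every $T\ge t$, component $T$ of $x_t-A^{-1}b$ has norm at least $\beta_T/3$. Taking the supremum or the sum over $T\ge t$ gives (3.1).

A subspace isomorphic to $\ell_\infty$ is always complemented, so for statement 3 we may take $X=\ell_\infty$. Fix $0<\delta\le1/5$ with $(1-\delta)^{-1}\le K$, and put $\eta_t=\delta/(10t^4)$. Let $b_i=(-1)^i$. For a permutation $\pi$ of $\mathbb N$, let $(B_\pi x)_i=x_{\pi(i)}$.

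Start with $\Lambda_0=\Gamma_0=\mathbb N$ and $x_0=0$. After request $t$ is posed, choose infinite sets $\Lambda_t\subset\Lambda_{t-1}$ and $\Gamma_t\subset\Gamma_{t-1}$, each omitting infinitely many elements of its predecessor and having minimum greater than $t$, so that:

- on $\Gamma_t$, each $u\in U_t$ varies by at most $\eta_t\|u\|$, and $x_{t-1}$ varies by at most $1/2$;
- $\Lambda_t$ contains infinitely many even and infinitely many odd numbers, and each $g\in V_t$ has norm at most $\eta_t\|g\|/2$ on the vectors supported in $\Lambda_t$.

The first choice is possible by compactness, since $U_t$ is finite-dimensional. For the second, split $\Lambda_{t-1}$ into infinitely many sets, each containing infinitely many numbers of both parities. The norms of the restrictions of $g$ to these sets have sum at most $\|g\|$. So they tend to zero, uniformly on the unit ball of the finite-dimensional space $V_t$.

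Prescribe $\pi$ as a bijection from $\Lambda_{t-1}\setminus\Lambda_t$ onto $\Gamma_{t-1}\setminus\Gamma_t$. Let $\mathcal P_t$ consist of the operators $B_\pi$ for all permutations that respect the prescriptions made so far. A difference of two such operators has norm at most 2, and its values are supported in $\Lambda_t$. The two conditions above therefore give (2.1).

The prescriptions together define one permutation $\pi$. Lemma 2.1 gives $A$ with $\|A-B_\pi\|\le\delta$ that produces all the answers, and $A\in\mathcal A(\ell_\infty,K)$. The vector $B_\pi^{-1}b$ takes both values $\pm1$ on $\Gamma_t$, so its distance from $x_{t-1}$ is at least $3/4$. Hence

$$\|x_{t-1}-A^{-1}b\|\ge\frac34-\frac\delta{1-\delta}\ge\frac12\quad\text{for all }t.\qquad\square$$

## 4. An Inversion-Free Procedure for Equations in Superreflexive Spaces

The modulus of smoothness of a norm is

$$\varrho(s)=\sup\{\tfrac12(\|y+v\|+\|y-v\|)-1:\ \|y\|=1,\ \|v\|\le s\}.$$

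The norm is uniformly smooth if $\varrho(s)=o(s)$ as $s\to0$. The next theorem is a variant of the known convergence results for Landweber iterations [5, 15]. We include its proof to show that the rate is uniform over subspaces.

**Theorem 4.1.** *Let $E$ be a closed subspace of a uniformly smooth space with modulus $\varrho$, and let $F:E\to E$.*

*1. Assume that, in the ball $\|x-x_0\|\le r$, the derivative $F'$ is Lipschitz with constant $M_3$, and*

$$\|[F'(x)]^{-1}\|\le M_1,\qquad\|F'(x)\|\le M_2.$$

*2. Assume that $r\ge4M_1\|F(x_0)\|$, and let $\tau\in(0,M_1]$ be so small that*

$$2\varrho(M_2\tau)+\tfrac12M_3\|F(x_0)\|\tau^2\le\frac\tau{4M_1}. \tag{4.1}$$

*Then an inversion-free method with two requests per iteration converges to a solution $\hat x$ of (1.1). With $\theta=1-\tau/(4M_1)$, its $k$-th iterate satisfies*

$$\|F(x_k)\|\le\theta^k\|F(x_0)\|,\qquad\|x_k-\hat x\|\le4M_1\theta^k\|F(x_0)\|. \tag{4.2}$$

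*Proof.* Put $w_k=\|F(x_k)\|$, and stop if $w_k=0$. Choose $g_k\in E^*$ of norm one with $g_k(F(x_k))=w_k$. Since $\|F'(x_k)^*g_k\|\ge1/M_1$, there is a unit vector $u_k$ with $g_k(F'(x_k)u_k)\ge1/(2M_1)$. Set

$$x_{k+1}=x_k-\tau w_ku_k.$$

If $\|y\|=\|g\|=g(y)=1$, then $\|y+v\|\ge1+g(v)$, so $\|y-v\|\le1-g(v)+2\varrho(\|v\|)$. Together with Taylor's formula this gives

$$w_{k+1}\le w_k\Big(1-\frac\tau{2M_1}+2\varrho(M_2\tau)+\frac12M_3\tau^2w_k\Big).$$

By (4.1) and induction, $w_k\le\theta^kw_0$. The iterates stay in the ball because $\sum_k\tau\theta^kw_0=4M_1w_0\le r$. The tails of this series give the second estimate in (4.2). □

We can now state the characterization in full.

**Theorem 4.2.** *Let $X$ be a real Banach space. Then:*

*1. The following conditions are equivalent:*

*(i) $X$ is superreflexive;*

*(ii) for every $K\ge1$, $\operatorname{comp}(E,K)$ is bounded over all closed subspaces $E\subset X$;*

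*(iii) $\operatorname{comp}(E,K)<\infty$ for every closed subspace $E\subset X$ and every $K\ge1$;*

*(iv) $\operatorname{comp}_X(d,36)=o(\log d/\log\log d)$ as $d\to\infty$.*

*2. If $X$ is a Banach lattice, these conditions hold if and only if $\operatorname{comp}(X,K)<\infty$ for every $K\ge1$.*

*3. For $K\ge36$ and $d\ge3$, each of $\operatorname{comp}(\ell_\infty^d,K)$, $\operatorname{comp}(\ell_1^d,K)$ and $\operatorname{comp}_{L^1}(d,K)$ lies between $c\log d/\log\log d$ and $CK^4\log d$, where $c,C>0$ are absolute.*

*Proof.* Assume (i), and give $X$ an equivalent uniformly smooth norm. This changes $K$ and the residuals by factors independent of $E$. Theorem 4.1 with $M_3=0$ and $x_0=0$ then gives (ii). Condition (ii) implies (iii) and (iv), and each of these implies (i) by Theorem 2.4. Statement 2 now follows from Theorem 3.1.

The lower bounds in statement 3 follow from Lemma 2.3 with the norms (2.4), as in the proof of Theorem 2.4. The operators are extended by the identity on unused coordinates.

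For the upper bounds we use the inequality

$$\tfrac12\big(\|y+v\|_p^2+\|y-v\|_p^2\big)\le\|y\|_p^2+(p-1)\|v\|_p^2,\qquad p\ge2, \tag{4.3}$$

which is reversed for $1<p\le2$; see [2].

For $p=2\log d$, the norms of $\ell_\infty^d$ and $\ell_p^d$ differ by a factor at most $e$, and (4.3) gives $\varrho(s)\le ps^2/2$. Theorem 4.1 applies with $M_1=M_2=eK$, $M_3=0$ and $\tau=1/(4pM_1^3)$. It yields $\operatorname{comp}(\ell_\infty^d,K)\le CK^4\log d$.

By Talagrand's theorem [18], a subspace $E\subset L^1$ of dimension at most $d$ is 2-isomorphic to a subspace of $\ell_1^m$ with $3\le m\le Cd\log d$. Hence it is $2e$-isomorphic to a subspace of $\ell_p^m$ with $p=1+1/\log m$. Work in that norm, in which $\|A^{\pm1}\|\le K'=2eK$.

Let $x_k$ be the element of $E$ of least norm satisfying $(A^*g_i)(x)=g_i(b)$ for $i<k$. Let $g_k$ be a norm-one functional that attains its norm at $b-Ax_k$. Each iteration uses two products. While $\|b-Ax_k\|>\|b\|/2$, we have $\|x_{k+1}-x_k\|\ge\|b\|/(2K')$. The midpoint of $x_k$ and $x_{k+1}$ satisfies the constraints defining $x_k$, so the reverse of (4.3) gives

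$$\|x_{k+1}\|^2\ge\|x_k\|^2+\frac{p-1}{8K'^2}\|b\|^2.$$

Since $\|x_k\|\le\|A^{-1}b\|\le K'\|b\|$, the residual is halved within $8K'^4\log m+1$ iterations. Four repetitions halve it in the original norm. This proves the bound for $L^1$, and in particular for its subspace $\ell_1^d$. □
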